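# A short proof of two local convergence theorems for primal-dual interior methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two convergence theorems of Armand, Benoist and Orban. Both concern a solution of a nonlinear program at which linear independence, second-order sufficiency and strict complementarity hold and the primal-dual Jacobian satisfies a Lipschitz bound. The first says that Newton iterates started nearby become interior and tangent to the central path when the barrier parameters are small and tend to zero with order less than two. The second says that their algorithm, with suitable updates and tolerances, eventually takes a single full step per iteration, provided that the barrier parameter tends to zero and the solution is a limit point. Both proofs rest on one identity for the Newton step. Two hypotheses that the original proofs use tacitly are made explicit, and examples show that they cannot be dropped.

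**Key words.** nonlinear programming, interior point method, Newton's method, central path, local convergence

**AMS subject classification.** 65K05, 90C30, 90C51

## 1 Introduction

This note concerns the final iterations of interior methods for the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge 0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Write $w=(x,y,z)$ for the primal-dual variable, $v=(x,z)$ for its sign-constrained part, and $\ell(w)=f(x)+y^\top c(x)-z^\top x$. With $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^\top$, put

$$F(w)=\begin{pmatrix}\nabla_x\ell(w)\\ c(x)\\ XZe\end{pmatrix},\qquad \tilde e=\begin{pmatrix}0\\0\\e\end{pmatrix}.$$

A Karush–Kuhn–Tucker (KKT) point $w^*$ satisfies $F(w^*)=0$ and $v^*\ge0$. Interior methods approach it through the equations $F(w)=\mu\tilde e$, whose solutions $w(\mu)$ form the central path. Their basic operation is the Newton step

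$$N(w,\mu)=w-F'(w)^{-1}\bigl(F(w)-\mu\tilde e\bigr).$$

Near a regular solution, one such step per value of $\mu$ is enough if $\mu$ does not decrease too quickly. Results of this kind are due to Byrd, Liu and Nocedal [4] and to Gould, Orban, Sartenaer and Toint [7, 8]. Heeman and Forsgren [9] treat higher-order steps. Armand, Benoist and Orban prove such a result for an algorithm in which the steplength also damps the update of $\mu$ [3, Theorem 7.1]. They also show that undamped Newton iterates become tangent to the central path even when no proximity to it is enforced [3, Theorem 5.2]. That property was later extended to damped steps [1] and to inexact steps [2]; we do not treat those extensions.

We reprove both theorems of [3]. The proofs in [3], like that in [9], compare the Newton iterate with the moving point $w(\mu)$. They therefore need estimates on the path, and then transfer these estimates to the iterates. We compare the iterate directly with the ray $w^*+\mu b$, where $b=F'(w^*)^{-1}\tilde e$. A single identity gives

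$$N(w,\mu)=w^*+\mu b+O\bigl(\|w-w^*\|^2+\mu\|w-w^*\|\bigr). \tag{1.2}$$

Both theorems then reduce to the bound $w_k-w^*=O(\mu_k)$. In the algorithm, this bound comes from the stopping test. For the undamped iteration, it follows by increasing the exponent $a$ in an estimate $w_k-w^*=O(\mu_k^a)$ until $a=1$. Two short lemmas thus replace Lemmas 4.1–4.6, 6.1 and 6.2 of [3], and no separate one-step theorem is needed.

Several ingredients are known. Measuring the Newton error from $w^*$ is classical, as in El-Bakry, Tapia, Tsuchiya and Zhang [5] and Yamashita and Yabe [10]. Formula (1.2) is their type of estimate with the term $\mu b$ retained. The expansion of the iterates along $b$ appears as a consequence of the analysis in [3], and closely related estimates are in [7, 8]. The comparison ratio $\gamma$ of Section 5 is taken from [3], which builds on [4]. Our contribution is to start from the expansion and to shorten the deductions from it.

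Our statements contain two hypotheses that are used in the proofs of [3] but not listed in its theorems. The first is a Lipschitz bound on $F'$. Lemma 4.1 of [3] asserts such a bound for $C^2$ data, for which it can fail; we assume it, and only at $w^*$. The second, for the undamped iteration, is that all the $\mu_k$ are small, and not just $\mu_0$. This is automatic for a decreasing sequence. Without these hypotheses the printed statements are false.

Section 2 lists the assumptions and Section 3 proves the two lemmas. The theorems occupy Sections 4 and 5. Section 6 gives the counterexamples.

## 2 Notation and assumptions

Norms are Euclidean, $B(w,r)$ is an open ball, and inequalities between vectors hold in each component. The symbols $O$, $o$, $\Theta$ and $\sim$ have their usual meanings. We fix a KKT point $w^*$ of (1.1) and let $\mathcal A=\{i:x_i^*=0\}$.

**Assumption 2.1** The functions $f$ and $c$ are $C^2$ near $x^*$, and $F'(w)-F'(w^*)=O(\|w-w^*\|)$ as $w\to w^*$.

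The last condition holds, for example, when the Hessians of $f$ and of the $c_j$ are locally Lipschitz.

**Assumption 2.2** The gradients $\nabla c_j(x^*)$, $1\le j\le m$, and the coordinate vectors $e_i$, $i\in\mathcal A$, are linearly independent.

**Assumption 2.3** If $\xi\ne0$, $\nabla c(x^*)^\top\xi=0$ and $\xi_i=0$ for all $i\in\mathcal A$, then $\xi^\top\nabla^2_{xx}\ell(w^*)\xi>0$.

**Assumption 2.4** For every $i$, $x_i^*+z_i^*>0$.

It is standard [6] that the matrix

$$A:=F'(w^*)=\begin{pmatrix}\nabla^2_{xx}\ell(w^*)&\nabla c(x^*)&-I\\ \nabla c(x^*)^\top&0&0\\ Z^*&0&X^*\end{pmatrix}$$

is then nonsingular. Indeed, let $(\xi,\eta,\zeta)$ be in its kernel. The third block row and Assumption 2.4 give $\xi_i=0$ on $\mathcal A$ and $\zeta_i=0$ off $\mathcal A$. Multiplying the first row by $\xi^\top$ and using the second gives $\xi^\top\nabla^2_{xx}\ell(w^*)\xi=0$, so $\xi=0$ by Assumption 2.3. The first row and Assumption 2.2 then give $\eta=0$ and $\zeta=0$.

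Set $b=A^{-1}\tilde e\neq0$. By the inverse function theorem, $F$ has a $C^1$ local inverse taking $0$ to $w^*$. The central path is $w(\mu)=F^{-1}(\mu\tilde e)$, so

$$w(\mu)=w^*+\mu b+o(\mu). \tag{2.1}$$

We use the path only to state Theorem 4.1 in its original form, and in an example.

## 3 Preliminary results

The first lemma is the precise form of (1.2).

**Lemma 3.1** *Under Assumptions 2.1–2.4, there are $\delta,C>0$ with the following property. If $w=w^*+h$ with $\|h\|<\delta$, then $F'(w)$ is nonsingular, $\|h\|\le C\|F(w)\|$, and*

$$\|N(w,\mu)-w^*-\mu b\|\le C\|h\|\,(\|h\|+\mu)\qquad\text{for all }\mu\ge0. \tag{3.1}$$

**Proof.** Assumption 2.1 and integration along the segment $[w^*,w]$ give

$$F'(w)-A=O(\|h\|),\qquad F(w)-Ah=O(\|h\|^2). \tag{3.2}$$

For small $\delta$, the inverse $F'(w)^{-1}$ therefore exists and is bounded, and $\|h\|\le\|A^{-1}\|\,\|F(w)\|+\frac12\|h\|$. Since $Ab=\tilde e$,

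$$F'(w)\bigl(N(w,\mu)-w^*-\mu b\bigr)=\bigl(F'(w)-A\bigr)(h-\mu b)-\bigl(F(w)-Ah\bigr).$$

This identity and (3.2) yield (3.1). □

The second lemma describes a step taken from within $O(\mu)$ of the solution.

**Lemma 3.2** *Let Assumptions 2.1–2.4 hold. Let $\mu_k$ and $\mu_k^+$ be positive and tend to zero, with $\mu_k^2=o(\mu_k^+)$. If $w_k-w^*=O(\mu_k)$, then $w_k^+=N(w_k,\mu_k^+)$ satisfies*

$$w_k^+=w^*+\mu_k^+b+o(\mu_k^+),\qquad F(w_k^+)=\mu_k^+\tilde e+o(\mu_k^+), \tag{3.3}$$

*and $v_k^+>0$ for large $k$.*

**Proof.** The right side of (3.1) is $O(\mu_k^2+\mu_k\mu_k^+)=o(\mu_k^+)$. This is the first expansion, and the second follows from it by (3.2). For large $k$, the numbers $(x_k^+)_i$ and $(z_k^+)_i$ have a positive product, by the second expansion, and a positive sum, by Assumption 2.4. Hence both are positive. □

## 4 Local convergence analysis

We first prove Theorem 5.2 of [3]. The starting point need not be interior or close to the path, and $\{\mu_k\}$ need not be monotone.

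**Theorem 4.1** *Under Assumptions 2.1–2.4, there are $\delta^*,\mu^*>0$ with the following property. Let $\{\mu_k\}\subset(0,\mu^*)$ tend to zero and satisfy*

$$\liminf_{k\to\infty}\frac{\mu_{k+1}}{\mu_k^p}>0\qquad\text{for some }p\in(1,2). \tag{4.1}$$

*For every $w_0\in B(w^*,\delta^*)$, the iterates $w_{k+1}=N(w_k,\mu_{k+1})$ are well defined, converge to $w^*$, and satisfy*

$$w_k=w(\mu_k)+o(\mu_k).$$

*Moreover, $v_k>0$ for large $k$, and $\|w_k-w^*\|\sim\|b\|\mu_k$, so that $\{w_k\}$ and $\{\mu_k\}$ converge at the same rate.*

**Proof.** Let $M=\max\{1/\delta,\,2C,\,2(\|b\|+C\delta)\}$, $\delta^*=1/M$ and $\mu^*=1/M^2$. Put $s_k=M\|w_k-w^*\|$ and $\nu_k=M^2\mu_k<1$. If $s_k<1$, then (3.1) gives

$$s_{k+1}\le\tfrac12\bigl(s_k^2+\nu_{k+1}\bigr)\le\max\{s_k^2,\nu_{k+1}\}<1. \tag{4.2}$$

Since $s_0<1$, all iterates are defined and (4.2) holds for every $k$.

Fix $q\in(p,2)$. By (4.1), $\nu_k^q\le\nu_{k+1}$ from some index $k_0$ on. For $k\ge k_0$ and $a>0$, (4.2) then shows that

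$$s_k\le\nu_k^{\,a}\quad\Longrightarrow\quad s_{k+1}\le\nu_{k+1}^{\,\min\{2a/q,\;1\}}.$$

The premise holds at $k_0$ for some $a>0$, because $s_{k_0}<1$. As $2/q>1$, the exponent reaches $1$ after finitely many steps and stays there. Thus $w_k-w^*=O(\mu_k)$.

Condition (4.1) also gives $\mu_k^2=o(\mu_{k+1})$, so Lemma 3.2 applies with $\mu_k^+=\mu_{k+1}$. It shows that $v_k>0$ for large $k$ and that $w_k=w^*+\mu_kb+o(\mu_k)$. With (2.1), this proves every assertion. □

The choice of thresholds loses nothing. Those of [3] are required to satisfy $\|N(w,\mu)-w^*\|\le\frac12\|w-w^*\|+\frac{\delta^*}{2\mu^*}\mu$ for $w\in B(w^*,\delta^*)$ and $0<\mu<\mu^*$. For any such pair, this inequality forces $w_k\to w^*$. Theorem 4.1 then applies to a tail of the sequence and gives the same conclusions.

## 5 Convergence of the practical algorithm

In [3], the barrier parameter is updated by a Newton step on a function $\theta:\mathbb R_+\to\mathbb R$ that is $C^1$, increasing, strictly convex and zero at the origin:

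$$\mu^+=\mu-\theta(\mu)/\theta'(\mu).$$

For $\mu>0$ these properties give $0<\theta(\mu)<\mu\theta'(\mu)$, that is, $0<\mu^+<\mu$. We need nothing else about the form of the update. The method also uses tolerances $\varepsilon(\mu)>0$ and $\tau(\mu)\in(0,1)$, and it is assumed that, as $\mu\downarrow0$,

$$\mu^2=o(\mu^+),\qquad \varepsilon(\mu)=\Theta(\mu),\qquad \limsup\,(1-\tau(\mu))\frac{\mu+\varepsilon(\mu)}{\mu^+}<1. \tag{5.1}$$

Call $w$ *acceptable for $\mu$* if

$$v>0\quad\text{and}\quad\|F(w)-\mu\tilde e\|\le\varepsilon(\mu). \tag{5.2}$$

**Algorithm 5.1** (Algorithm 7.1 of [3]). Start from $\mu_0>0$ and a point $w_0$ acceptable for $\mu_0$. For $k=0,1,\dots$:

1. Compute $\mu_k^+$ and $w_k^+=N(w_k,\mu_k^+)$.
2. Let $\alpha_k$ be the largest $\alpha\in(0,1]$ with $v_k+\alpha(v_k^+-v_k)\ge(1-\tau(\mu_k))v_k$. Put $\bar w_k=w_k+\alpha_k(w_k^+-w_k)$ and $\mu_{k+1}=\mu_k+\alpha_k(\mu_k^+-\mu_k)$.
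3. If $\bar w_k$ is acceptable for $\mu_{k+1}$, put $w_{k+1}=\bar w_k$. Otherwise run inner iterations to find a point $w_{k+1}$ acceptable for $\mu_{k+1}$.

The inner iterations may be arbitrary. The next result is Theorem 7.1 of [3].

**Theorem 5.2** *Let Assumptions 2.1–2.4 and conditions (5.1) hold. Suppose that Algorithm 5.1 generates sequences such that $\mu_k\to0$ and $w^*$ is a limit point of $\{w_k\}$. Then*

*(i) $w_k\to w^*$;*

*(ii) $\alpha_k=1$ and $w_{k+1}=\bar w_k=w_k^+$ for all large $k$;*

*(iii) $\dfrac{\|w_{k+1}-w^*\|}{\|w_k-w^*\|}\sim\dfrac{\mu_{k+1}}{\mu_k}$.*

**Proof.** The set $\mathcal K=\{k:\|w_k-w^*\|<\delta\}$ is infinite. Let $k\to\infty$ in $\mathcal K$. By Lemma 3.1 and (5.2),

$$\|w_k-w^*\|\le C\|F(w_k)\|\le C\bigl(\sqrt n\,\mu_k+\varepsilon(\mu_k)\bigr)=O(\mu_k),$$

so (3.3) holds along $\mathcal K$.

Drop the index $k$ for a moment and put $\gamma=\mu^+/(\mu+\varepsilon(\mu))<1$. For each $i$, we have $x_i^+z_i^+\sim\mu^+$ by (3.3), and $0<x_iz_i\le\mu+\varepsilon(\mu)$ by (5.2). Hence

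$$\frac{x_i^+}{x_i}\cdot\frac{z_i^+}{z_i}\ge(1+o(1))\,\gamma.$$

One of the two factors tends to $1$, because $x_i^*>0$ or $z_i^*>0$. Since $\gamma<1$, each factor is therefore at least $(1+o(1))\gamma$. By the last condition in (5.1), this eventually exceeds $1-\tau(\mu)$.

Thus, for large $k\in\mathcal K$, we have $\alpha_k=1$, $\bar w_k=w_k^+$ and $\mu_{k+1}=\mu_k^+$. By (3.3), the point $w_k^+$ lies in $B(w^*,\delta)$ and its residual in (5.2) is $o(\mu_{k+1})$. It is acceptable because $\varepsilon(\mu)=\Theta(\mu)$. So $w_{k+1}=w_k^+$ and $k+1\in\mathcal K$.

It follows that $\mathcal K$ contains all large integers, which proves (ii). Now (3.3) reads $w_k=w^*+\mu_kb+o(\mu_k)$ with $b\ne0$, which gives (i) and (iii). □

## 6 Two examples

The examples below explain the two hypotheses made explicit in Section 1. They play no part in the preceding proofs. In both, $n=1$ and $m=0$.

**Example 6.1** (*$C^2$ data are not enough.*) Let $f'(x)=g(x-1)$ with $g(u)=u+|u|^{5/4}$. At $w^*=(1,0)$, all our assumptions hold except the Lipschitz bound. For small $\mu$, take

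$$\theta(\mu)=\frac{\mu}{(1-\sqrt\mu)^2},\qquad \varepsilon(\mu)=\frac\mu4,\qquad\tau(\mu)=1-\mu.$$

Then $\mu^+=\mu^{3/2}$ and (5.1) holds. The sequence $\mu_{k+1}=\mu_k^{3/2}$ satisfies (4.1).

The conclusion of either theorem would give a sequence $w_k\to w^*$ such that, for large $k$,

$$\mu_{k+1}=\mu_k^{3/2},\qquad w_{k+1}=N(w_k,\mu_{k+1}),\qquad \|F(w_k)-\mu_k\tilde e\|\le\mu_k/4.$$

With $u_k=x_k-1$, the last inequality bounds both $|x_kz_k-\mu_k|$ and $|g(u_k)-z_k|$ by $\mu_k/4$. So $z_k$ and $u_k$ are both $\Theta(\mu_k)$. But the first row of the Newton system is

$$g'(u_k)u_{k+1}-z_{k+1}=u_kg'(u_k)-g(u_k)=\tfrac14|u_k|^{5/4}.$$

The left side is $O(\mu_k^{3/2})$ and the right side is $\Theta(\mu_k^{5/4})$, a contradiction.

The remaining hypotheses of Theorem 5.2 can be met in this example. Start at $w(\mu_0)$ with $\mu_0$ small, and let the inner iterations return $w(\mu_{k+1})$. The bounds on $F'(w)^{-1}$ and on $\|h\|/\|F(w)\|$ in Lemma 3.1 need only the continuity of $F'$. By induction, $w_k-w^*$ and $w_k^+-w_k$ are $O(\mu_k)$, while $x_k\ge1/2$ and $z_k\ge\mu_k/2$. Hence $\alpha_k$ is bounded away from zero, so $\mu_k\to0$ and $w_k\to w^*$.

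**Example 6.2** (*A bound on $\mu_0$ alone is not enough.*) Let $f(x)=-\frac12(x-1)^2$. Then $F(w)=(1-x-z,\;xz)$, and Assumptions 2.1–2.4 hold at $w^*=(0,1)$. Take $w_0=w^*$ and $\mu_1=1/2$. Whatever $\mu_0$ is, $w_1=(1/2,1/2)$. The matrix $F'(w_1)$ is singular, so $w_2$ is undefined.

## 7 Conclusions

Under Assumptions 2.1–2.4 and the condition $\mu^2=o(\mu^+)$, a Newton step from any point within $O(\mu)$ of the solution lands at $w^*+\mu^+b+o(\mu^+)$. Positivity, tangency and the convergence rate are read from this formula. Under (5.1), so is the acceptance of the full step from an acceptable point. The two theorems differ in how the iterates come within $O(\mu)$ of the solution: through the stopping test in Theorem 5.2, and through the growth of an exponent in Theorem 4.1.
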